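\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage[sort,compress]{cite}
\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}

\begin{document}

\title{A Short Proof of Surplus-Based Average Consensus on Time-Varying Digraphs with Uniformly Positive Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Cai and Ishii states that their switching surplus-based algorithm reaches uniform average consensus exactly when the time-varying digraph is jointly strongly connected. This note gives a short, self-contained proof. As in the original, surpluses start nonnegative. For sufficiency we assume that the weights stay bounded away from zero; the original leaves such a condition implicit, and a two-agent example shows that sufficiency fails without one. The proof bounds a single quantity, the surplus summed over a time window, from below and from above. It uses no continuity argument and no general stability theorem, and it yields an explicit geometric rate.
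\end{abstract}

\section{Introduction}

In the average consensus problem, $n$ agents hold real states $x_1(k),\ldots,x_n(k)$ at times $k=0,1,2,\ldots$, and must drive all of them to the initial average $x_a:=\mathbf{1}^Tx(0)/n$ by communicating with neighbors. Here $\mathbf{1}$ is the vector of ones. The standard linear iteration keeps the state sum fixed by requiring a balanced network \cite{OM}. Cai and Ishii removed this requirement by letting each agent record its state changes in a ``surplus'' variable \cite{CI12}. In \cite{CI} they added a switching rule that keeps the surpluses nonnegative. Their main theorem is that the resulting algorithm achieves uniform average consensus if and only if the network is jointly strongly connected.

The sufficiency proof in \cite{CI} follows the gap $V$ between $x_a$ and the smallest state. It defines the worst-case decrease of $V$ over a time window and proves that this function is continuous. It then proves positivity, by following two evolving sets of agents through three cases, and finally invokes a Lyapunov theorem of Moreau \cite{Mor}.

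Our contribution is to replace these steps with two linear inequalities. Let $\Sigma$ be the total surplus, summed over a window that starts at time $k$. For explicit positive constants $\alpha,\gamma,\kappa$ we show that
\[
\frac{\gamma}{2}\,V(k)\ \le\ \Sigma\ \le\ \frac{V(k)-V(k+\kappa)}{\alpha\gamma},
\]
so that $V$ decays geometrically. The constant $\alpha$ is a lower bound on the weights, valid at all times. No such bound is listed among the hypotheses in \cite{CI}, but the sufficiency statement is false if the weights may degenerate freely. Our condition covers every finite or compact set of admissible parameter values, and necessity is proved without it.

Several ingredients come from earlier work. The function $V$, its monotonicity, and the idea of the necessity proof are from \cite{CI}. So is the qualitative picture that disagreement creates surplus, which then spreads and lifts the minimum. The bound on matrix products in Lemma~\ref{lem:product} is classical, as is the treatment of an iteration as a perturbed consensus iteration; see \cite{Tsi,NOz,NOl}. Averaging inequalities, in place of equations, are studied in \cite{PCC}. Among related results, \cite{Xu} carries nonnegative surpluses over to resource allocation, and \cite{SXK} proves geometric convergence of an iteration without the switching rule, for uniformly positive weights and small step sizes. What we add is the two-sided estimate of $\Sigma$, which we have not seen elsewhere and which needs no small parameter.

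Sections~\ref{sec:problem} and~\ref{sec:alg} recall the problem and the algorithm. Section~\ref{sec:proof} proves the theorem, Section~\ref{sec:example} shows why the weight bound is needed, and Section~\ref{sec:concl} concludes.

\section{Average Consensus Problem}\label{sec:problem}

The network is a sequence of digraphs $\mathcal{G}(k)=(\mathcal{V},\mathcal{E}(k))$ without self-loops, where $\mathcal{V}=\{1,\ldots,n\}$ and $n\ge2$. An edge $(j,i)\in\mathcal{E}(k)$ means that $i$ hears from $j$ at time $k$. The sequence is \emph{jointly strongly connected} if, for some integer $\mathcal{K}\ge1$, the union of any $\mathcal{K}$ consecutive digraphs is strongly connected. We call such a $\mathcal{K}$ a \emph{connectivity period}.

Agent $i$ has a state $x_i(k)$ and a surplus $s_i(k)$. As in \cite[Eq.~(5)]{CI}, the state space is
\[
\mathcal{X}(x_a):=\{(x,s)\in\mathbb{R}^{2n}:\ \mathbf{1}^T(x+s)=nx_a,\ s\ge0\},
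\]
which contains the usual initial point $(x(0),0)$. Vector inequalities are entrywise. The error at time $k$ is $e(k):=\|(x(k),s(k))-(x_a\mathbf{1},0)\|_\infty$.

\begin{defn}\label{def:uac}
\emph{Uniform average consensus} holds if to each pair $r_1,r_2>0$ there corresponds a $k_1$ with the following property. For every starting time $k_0$ and every $(x(k_0),s(k_0))\in\mathcal{X}(x_a)$ with $e(k_0)<r_1$, one has $e(k)<r_2$ for all $k\ge k_0+k_1$.
\end{defn}

\section{Surplus-Based Averaging Algorithm}\label{sec:alg}

The algorithm of \cite{CI} is
\begin{align}
x_i(k+1)&=x_i(k)+c_i(k)\sum_j a_{ij}(k)\big(x_j(k)-x_i(k)\big)+\epsilon_i(k)s_i(k),\label{eq:x}\\
s_i(k+1)&=\Big(1-\sum_h b_{ih}(k)\Big)s_i(k)+\sum_j b_{ji}(k)s_j(k)-\big(x_i(k+1)-x_i(k)\big),\label{eq:s}
\end{align}
with parameters subject to the following rules.
\begin{description}
\item[(P1)] $0<\epsilon_i(k)<1$.
\item[(P2)] $a_{ij}(k)$ is positive if $(j,i)\in\mathcal{E}(k)$ and zero otherwise, and $\sum_j a_{ij}(k)<1$.
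\item[(P3)] $b_{ih}(k)$ is positive if $(i,h)\in\mathcal{E}(k)$ and zero otherwise, and the retained share $q_i(k):=1-\epsilon_i(k)-\sum_h b_{ih}(k)$ is positive.
\item[(P4)] $c_i(k)=1$ if $\sum_j a_{ij}(k)(x_j(k)-x_i(k))\le0$, and $c_i(k)=0$ otherwise.
\end{description}
We make uniformity in time explicit.
\begin{description}
\item[(U)] There is $\alpha\in(0,1/2]$ such that $\epsilon_i(k),\,q_i(k)\ge\alpha$ for all $i$ and $k$, and $a_{ij}(k)/2,\ b_{ji}(k)\ge\alpha$ whenever $(j,i)\in\mathcal{E}(k)$.
\end{description}
In \cite{CI}, uniformity enters through the proof of Lemma~3, which appeals to there being finitely many switching sequences on a window. This gives finitely many update maps when the parameters take finitely many values, for instance when they are determined by the current digraph. In that case (U) follows from (P1)--(P3). The same is true if, for each digraph, the parameters range over a compact set of values satisfying (P1)--(P3).

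To write the algorithm in vector form, we absorb the switch into
\[
u_i(k):=\max\Big\{0,\ \sum_j a_{ij}(k)\big(x_i(k)-x_j(k)\big)\Big\}.
\]
Let $E(k):=\mathrm{diag}(\epsilon_1(k),\ldots,\epsilon_n(k))$, and let $Q(k)$ have entries $Q_{ii}(k):=q_i(k)$ and $Q_{ij}(k):=b_{ji}(k)$ for $j\ne i$. Then (\ref{eq:x}) and (\ref{eq:s}) read
\begin{equation}\label{eq:alg}
x(k+1)=x(k)-u(k)+E(k)s(k),\qquad s(k+1)=Q(k)s(k)+u(k).
\end{equation}
We shall compare the state update with the row-stochastic matrix $W(k)$ given by $W_{ij}(k):=a_{ij}(k)/2$ for $j\neq i$ and $W_{ii}(k):=1-\sum_j a_{ij}(k)/2$. The weights are halved so that $W_{ii}(k)>1/2$. Finally, put
\[
\underline{m}(k):=\min_i x_i(k),\qquad \overline{m}(k):=\max_i x_i(k),\qquad \sigma(k):=\mathbf{1}^Ts(k).
\]

\begin{lem}\label{lem:basic}
Under (P1)--(P4), a trajectory of (\ref{eq:alg}) that starts in $\mathcal{X}(x_a)$ at time $k_0$ satisfies, for all $k\ge k_0$,
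\begin{description}
\item[(i)] $(x(k),s(k))\in\mathcal{X}(x_a)$;
\item[(ii)] $\underline{m}(k+1)\ge\underline{m}(k)+\min_i\epsilon_i(k)s_i(k)$;
\item[(iii)] $x(k)-\sigma(k+1)\mathbf{1}\ \le\ x(k+1)\ \le\ W(k)x(k)+\sigma(k)\mathbf{1}$.
\end{description}
\end{lem}

\emph{Proof.} (i) Since $Q(k)$ and $u(k)$ are nonnegative, $s$ stays nonnegative. Since each column of $Q(k)+E(k)$ sums to one, $\mathbf{1}^T(x+s)$ is conserved.

(ii) By (P2), $u_i(k)\le x_i(k)-\underline{m}(k)$. Hence $x_i(k+1)\ge\underline{m}(k)+\epsilon_i(k)s_i(k)$.

(iii) We have $x(k)-W(k)x(k)\le u(k)\le s(k+1)\le\sigma(k+1)\mathbf{1}$, where the first inequality is $y/2\le\max\{0,y\}$ and the second comes from (\ref{eq:alg}). Also $0\le E(k)s(k)\le\sigma(k)\mathbf{1}$. Insert these bounds in the state update of (\ref{eq:alg}). \hfill$\blacksquare$

\section{Convergence Result and Proof}\label{sec:proof}

The following is \cite[Theorem~1]{CI}, with condition (U) spelled out and a rate added.

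\begin{thm}\label{thm:main}
Assume (P1)--(P4) and (U). The algorithm (\ref{eq:alg}) achieves uniform average consensus if and only if $\mathcal{G}(k)$ is jointly strongly connected. If $\mathcal{K}$ is a connectivity period and $\kappa:=2(n-1)\mathcal{K}+1$, then every trajectory that starts in $\mathcal{X}(x_a)$ at time $k_0$ satisfies
\begin{equation}\label{eq:rate}
e(k)\le n\Big(1-\frac{\alpha^{\kappa}}{2}\Big)^{\lfloor (k-k_0)/\kappa\rfloor}e(k_0),\qquad k\ge k_0.
\end{equation}
The ``only if'' part does not require (U).
\end{thm}

For comparison, the argument in \cite{CI} uses a window whose length is quadratic in $n$, and gives no rate.

Connectivity enters the sufficiency proof only through the next standard fact (cf.\ \cite{Tsi,NOz,NOl}), which we prove for completeness.

\begin{lem}\label{lem:product}
Assume (P1)--(P3) and (U), and let $\mathcal{K}$ be a connectivity period. Set $T:=(n-1)\mathcal{K}$ and $\gamma:=\alpha^T$. For $P=W$ and for $P=Q$, and for every $k$, all entries of $P(k+T-1)\cdots P(k)$ are at least $\gamma$.
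\end{lem}

\emph{Proof.} The matrix $P(t)$ is nonnegative, and $P_{ih}(t)\ge\alpha$ if $i=h$ or $(h,i)\in\mathcal{E}(t)$. Fix $j$, let $\mathcal{R}(k):=\{j\}$, and obtain $\mathcal{R}(t+1)$ from $\mathcal{R}(t)$ by adding its out-neighbors in $\mathcal{G}(t)$. By induction on $t$, the $(i,j)$ entry of $P(t-1)\cdots P(k)$ is at least $\alpha^{t-k}$ for all $i\in\mathcal{R}(t)$. If $\mathcal{R}(t)\ne\mathcal{V}$, some edge leaves this set during $[t,t+\mathcal{K}-1]$, so $\mathcal{R}(t+\mathcal{K})$ is strictly larger. Thus $\mathcal{R}(k+T)=\mathcal{V}$. \hfill$\blacksquare$

Following \cite{CI}, we measure progress by
\[
V(k):=x_a-\underline{m}(k),
\]
which is non-increasing by Lemma~\ref{lem:basic}. The $2n$ nonnegative numbers $x_i(k)-\underline{m}(k)$ and $s_i(k)$ add up to $nV(k)$, so
\begin{equation}\label{eq:box}
0\le x_i(k)-\underline{m}(k)\le nV(k),\qquad 0\le s_i(k)\le nV(k).
\end{equation}
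In particular $-V(k)\le x_i(k)-x_a\le(n-1)V(k)$, with equality on the left for some $i$. Therefore
\begin{equation}\label{eq:equiv}
V(k)\le e(k)\le nV(k).
\end{equation}

The key estimate is the following. We deduce the theorem from it first, and prove it afterwards.

\begin{lem}\label{lem:contract}
Assume (P1)--(P4) and (U), and let $\mathcal{K}$ be a connectivity period. With $\kappa=2T+1$, every trajectory in $\mathcal{X}(x_a)$ satisfies $V(k+\kappa)\le(1-\alpha^\kappa/2)\,V(k)$.
\end{lem}

\emph{Proof of Theorem~\ref{thm:main}.} (Sufficiency) Lemma~\ref{lem:contract}, the monotonicity of $V$, and (\ref{eq:equiv}) give (\ref{eq:rate}). The factor multiplying $e(k_0)$ there depends on time only through $k-k_0$ and tends to zero, so Definition~\ref{def:uac} is met.

(Necessity) Assume that joint strong connectivity fails, and let $k_1$ be arbitrary. For some $k_0$, the union of the digraphs over $[k_0,k_0+k_1]$ is not strongly connected. Hence there is a nonempty proper subset $\mathcal{U}\subset\mathcal{V}$ that no edge enters from outside during this interval. Take $s(k_0)=0$, and let $x_i(k_0)$ equal $x_a+1$ on $\mathcal{U}$ and $x_a-|\mathcal{U}|/(n-|\mathcal{U}|)$ elsewhere. This point lies in $\mathcal{X}(x_a)$, and $e(k_0)<n$. The agents of $\mathcal{U}$ hear only from one another, so by (\ref{eq:alg}) they keep state $x_a+1$ and surplus $0$ throughout the interval. Thus $e(k_0+k_1)\ge1$, and no $k_1$ works for $r_1=n$ and $r_2=1$. \hfill$\blacksquare$

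\emph{Proof of Lemma~\ref{lem:contract}.} Fix $k$ and let $\Sigma:=\sigma(k)+\sigma(k+1)+\cdots+\sigma(k+T)$.

\emph{Step 1: A gap forces surplus.} Let $\Phi:=W(k+T-1)\cdots W(k)$. Each $W(t)$ preserves vector inequalities and fixes $\mathbf{1}$, so iterating both sides of Lemma~\ref{lem:basic}(iii) gives
\[
x(k)-\big(\Sigma-\sigma(k)\big)\mathbf{1}\ \le\ x(k+T)\ \le\ \Phi x(k)+\Sigma\,\mathbf{1}.
\]
The matrix $\Phi$ is row stochastic with entries at least $\gamma$, by Lemma~\ref{lem:product}. Hence every entry of $\Phi x(k)$ is at most $\gamma\underline{m}(k)+(1-\gamma)\overline{m}(k)$. Reading the display at an index $i$ with $x_i(k)=\overline{m}(k)$, we get
\[
\gamma\big(\overline{m}(k)-\underline{m}(k)\big)+\sigma(k)\le2\Sigma .
\]
Since $x_a\le\overline{m}(k)+\sigma(k)$ by Lemma~\ref{lem:basic}(i), and $\gamma\le1$, this implies
\begin{equation}\label{eq:lower}
\gamma V(k)\le2\Sigma .
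\end{equation}

\emph{Step 2: Surplus closes the gap.} Because $u\ge0$, (\ref{eq:alg}) and Lemma~\ref{lem:product} give, for every $t\ge k$,
\[
s(t+T)\ \ge\ Q(t+T-1)\cdots Q(t)\,s(t)\ \ge\ \gamma\sigma(t)\mathbf{1}.
\]
By Lemma~\ref{lem:basic}(ii), therefore, $\alpha\gamma\sigma(t)\le V(t+T)-V(t+T+1)$. Summing over $t=k,\ldots,k+T$ yields
\begin{equation}\label{eq:upper}
\alpha\gamma\Sigma\ \le\ V(k+T)-V(k+\kappa)\ \le\ V(k)-V(k+\kappa).
\end{equation}
As $\alpha\gamma^2=\alpha^\kappa$, the lemma follows from (\ref{eq:lower}) and (\ref{eq:upper}). \hfill$\blacksquare$

This proof uses (U) only at the times $k,\ldots,k+\kappa-1$, and on such a finite window (U) holds automatically with some constant $\alpha_k>0$. Thus (P1)--(P4) and joint strong connectivity alone give $V(k+\kappa)\le(1-\alpha_k^\kappa/2)V(k)$, a quantitative form of the strict decrease proved in \cite[Lemma~4]{CI}. The only role of (U) is to keep this factor away from one.

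\section{Example}\label{sec:example}

We show that none of the four bounds in (U) can be deleted from Theorem~\ref{thm:main}. Let $n=2$, and let $\mathcal{E}(k)$ be $\{(2,1)\}$, $\emptyset$, $\{(1,2)\}$ for $k\equiv0,1,2\pmod 3$, respectively. This network is jointly strongly connected. Start from $x(0)=[1\ \ {-1}]^T$ and $s(0)=0$, so that $x_a=0$ and $V(0)=1$. By (\ref{eq:box}), which does not depend on (U), the quantities $s_1$, $s_2$ and $|x_1-x_2|$ never exceed $2$.

Let $\eta_k:=2^{-k-3}$, so that $\sum_{k\ge0}2\eta_k=1/2$. Set every $\epsilon_i(k)$ and every edge weight to $1/4$, apart from one of the following changes.
\begin{description}
\item[(a)] Take $\epsilon_2(k)=\eta_k$ for all $k$. Then $x_2$ rises by at most $2\eta_k$ at time $k$, so $x_2\le-1/2$ forever.
\item[(b)] Take $a_{12}(k)=\eta_k$ for $k\equiv0$. Then $x_1$ falls by at most $2\eta_k$ at time $k$, so $x_1\ge1/2$ forever.
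\item[(c)] Take $b_{12}(k)=\eta_k$ for $k\equiv2$. By (\ref{eq:s}), $x_2+s_2$ rises by at most $b_{12}(k)s_1(k)\le2\eta_k$ at time $k$, so $x_2+s_2\le-1/2$ forever.
\item[(d)] Take $\epsilon_1(k)=1-\eta_k$, that is, $q_1(k)=\eta_k$, for $k\equiv1$. Then agent~1 holds surplus at most $2\eta_k$ when it transmits at time $k+1$, and again $x_2+s_2\le-1/2$ forever.
\end{description}
Each choice satisfies (P1)--(P4), violates just one of the four bounds, and prevents convergence to $(x_a\mathbf{1},0)$.

\section{Conclusions}\label{sec:concl}

For weights bounded away from zero, the sufficiency part of the Cai--Ishii theorem reduces to a lower and an upper bound on the surplus summed over one window, both drawn from the same estimate on matrix products. Necessity follows from a single closed set of agents. The resulting rate (\ref{eq:rate}) is a worst-case bound whose guaranteed decrease per window is exponentially small in $n\mathcal{K}$. We have not tried to optimize it, and sharper rates for particular classes of digraphs would be of interest.

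\end{document}
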